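# The Denoised IPW-Lasso Attains the Exact Minimax Prediction Error in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Fujita, Sueishi and Yasui (2025) estimate a linear conditional average treatment effect (CATE) by running the Lasso on denoised inverse probability weighted (IPW) outcomes. We replace their prediction error bound by one whose rate and leading constant are both optimal. With $n$ units, $p$ bounded covariates and coefficients of $\ell_1$-norm at most $R$, a data-driven penalty gives an error asymptotically at most $C\sigma_uR\sqrt{2\log(p/(R\sqrt n))/n}$. Here $C$ bounds the covariates and $\sigma_u^2$ is the variance of the denoised error. When the logarithm is comparable to $\log p$, uniformly integrable second moments suffice, with arbitrary correlation, arbitrary heteroscedasticity and no convergence rate for the nuisance estimator. We prove a matching lower bound for all estimators, for any fixed propensity score and variance functions. In the worst case over covariate distributions, variance weighting cannot improve the constant, and adaptive assignment cannot improve on Neyman allocation. We also determine the exact factor by which denoising reduces the worst-case error.

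**Keywords:** Conditional Average Treatment Effect; Lasso; Minimax Risk; Variance Reduction

## 1 Introduction

Randomized experiments are often used to learn who benefits from a treatment. Because the propensity score is known, inverse probability weighting turns estimation of the conditional average treatment effect into a regression problem. The errors of this regression are large and heteroscedastic, so the precision that can be achieved depends on how much of the noise can be removed.

Guan et al. (2025) proposed the denoised IPW (DIPW)-Lasso, which subtracts a cross-fitted control variate before applying the Lasso. Suppose that the CATE is $x'\beta$ with $\|\beta\|_1\le R$. At the smallest penalty it allows, their main result (Theorem 3.2 there) states that

$$
\frac1n\|X\hat\beta-X\beta\|_2^2\le 4\Big(\frac{\sqrt8\,C\sigma_u}{\eta}+\epsilon\Big)R\sqrt{\frac{\log 2p}{n}} \tag{1}
$$

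with probability $1-\eta-o(1)$. The penalty depends on the unknown $\sigma_u$. The benefit of denoising is inferred by comparing (1) with another upper bound, in which the standard deviation $\sigma_e$ of the raw IPW error replaces $\sigma_u$.

We show that the same estimator, with a penalty selected from the data, satisfies

$$
\frac1n\|X\hat\beta-X\beta\|_2^2\le(1+\epsilon)\,C\sigma_uR\sqrt{\frac{2L_n}{n}},\qquad L_n=\log\frac{p}{R\sqrt n}, \tag{2}
$$

with probability tending to one. The selection rule uses neither $R$ nor $\sigma_u$. When $L_n\asymp\log p$, we need only the assumptions behind (1) and mild regularity along the sequence of experiments. The bound then improves by a factor of at least about $8/\eta$, which is 160 at 95% confidence. When $L_n=o(\log p)$, the order improves as well, and (2) itself holds under a quantitative condition on the tails and the nuisance error. We also give a finite-sample theorem that contains (1) and requires nothing of the nuisance estimator.

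The bound (2) cannot be improved by any estimator. This is unexpected under heteroscedasticity. The DIPW-Lasso is unweighted, and in classical regression, weighting replaces the arithmetic mean of the conditional variances by the smaller harmonic mean. We construct, for each variance function, a covariate distribution under which the arithmetic mean is the true limit. Finally, we show that the best worst-case error of the non-denoised Lasso is (2) with $\sigma_e$ in place of $\sigma_u$. The ratio $\sigma_u/\sigma_e$ is therefore a ratio of actual worst-case errors.

Our optimality statements are asymptotic and concern the worst covariate distribution. For a particular distribution, weighting or a different penalty may do better. The paper is theoretical and reports no numerical experiments.

### 1.1 Related Literature

Regression on transformed outcomes was studied by Tian et al. (2014), Nie and Wager (2021) and Kennedy (2023). Recent minimax results for CATE include Kim (2026) and Liu and Neykov (2026), and Kramer et al. (2026) treat sparse pseudo-outcome regression. These results give rates and leave the leading constant open.

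For regression over $\ell_1$-balls with Gaussian errors, minimax rates are due to Raskutti et al. (2011) and Rigollet and Tsybakov (2011). The closest upper bound to ours is Theorem 7 of Bellec (2019). It covers arbitrary designs and has the logarithm in (2), but it assumes i.i.d. Gaussian errors and a known radius, and its constant is 124 where ours is $\sqrt2$. Lecué and Mendelson (2017) allow errors with more than two moments under conditions on the design. Belloni et al. (2012) handle heteroscedasticity by self-normalization at the $\sqrt{\log p}$ level. Exact constants are known in the Gaussian sequence model (Donoho and Johnstone 1994; Abramovich et al. 2006) and for sparse regression with isotropic Gaussian design (Guo et al. 2024). We know of no earlier determination of the constant under heteroscedasticity.

Our key inequality combines an exponential inequality of Delyon (2009) with randomized rounding. The rounding device goes back to Maurey, and was used for $\ell_1$ penalties by Barron et al. (2008). The lower bound uses the least favorable direction behind the efficiency bound of Hahn (1998), the block priors of sparse superposition codes (Joseph and Barron 2012), and the all-or-nothing phenomenon of Reeves et al. (2019). Its new ingredient is a product design that makes all variance strata hard at once, with a single $\ell_1$ budget. The extension to adaptive assignment parallels Armstrong (2022), who studied average effects. Our lower bound for the IPW-Lasso follows Bellec (2018) in treating small and large penalties separately.

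### 1.2 Plan of Paper

Section 2 describes the estimator and the choice of penalty. Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Setup and Notation

The observations $(Y_i,T_i,X_i)$, $i\le n$, are i.i.d., with $T_i\in\{0,1\}$, $X_i\in\mathbb R^p$ and $Y_i=Y_i(T_i)$. Let $\mu_d(x)=E[Y_i(d)\mid X_i=x]$. The CATE is $\tau(x)=\mu_1(x)-\mu_0(x)=x'\beta$.

**Assumption 2.1.** $T_i$ is independent of $(Y_i(0),Y_i(1))$ given $X_i$. The propensity score $\pi(x)=P(T_i=1\mid X_i=x)$ is known and lies in $(\xi,1-\xi)$ for some $\xi>0$.

**Assumption 2.2.** $\max_j|X_{ij}|\le C$ and $E[Y_i^2]<\infty$.

The $n\times p$ design matrix is $X$, with columns $X^j$. We write $\langle a,b\rangle_n=a'b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. In asymptotic statements, $p$ and the law of the data may depend on $n$, while $C$, $\xi$ and the number of folds $K$ are fixed.

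### 2.2 Denoising Method

Let $W_i=(T_i-\pi(X_i))/\{\pi(X_i)(1-\pi(X_i))\}$. Then $1\le|W_i|\le1/\xi$, $E[W_i\mid X_i]=0$ and $E[Y_iW_i\mid X_i]=X_i'\beta$. For any square-integrable function $B$ and any $\gamma\in\mathbb R^2$, put $Z_i=(W_i,B(X_i)W_i)'$ and

$$
Y_i^*=Y_iW_i-Z_i'\gamma=X_i'\beta+u_i,\qquad E[u_i\mid X_i]=0 .
$$

The choice $\gamma=0$ gives the IPW outcome, whose error we denote by $e_i$. We measure the noise by

$$
\sigma_u^2=E[u_i^2],\qquad V^2=\max_jE[X_{ij}^2u_i^2],\qquad r(M)^2=E[u_i^21\{|u_i|>M\}].
$$

Note that $V\le C\sigma_u$.

For the feasible version, split the sample at random into folds $I_1,\dots,I_K$, and train $\hat B_k$ on the data outside $I_k$. For $i\in I_k$, let $\hat Z_i=(W_i,\hat B_k(X_i)W_i)'$ and $\hat Y_i^*=Y_iW_i-\hat Z_i'\hat\gamma$. Unless stated otherwise, $\hat\gamma$ is a least squares coefficient of $Y_iW_i$ on $\hat Z_i$.

### 2.3 DIPW-Lasso and the Choice of Penalty

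Algorithm 2 of Guan et al. (2025) returns

$$
\hat\beta_\lambda\in\arg\min_b\Big\{\tfrac12\|\hat Y^*-Xb\|_n^2+\lambda\|b\|_1\Big\}.
$$

The IPW-Lasso $\tilde\beta_\lambda$ is the case $\hat\gamma=0$. To select $\lambda$, fix $\epsilon\in(0,1)$ and an integer $1\le L_{\min}\le\lceil\log p\rceil$.

*Step 1:* Compute the Lasso with $\lambda_{\rm pil}=2C\|\hat Y^*\|_n\sqrt{\log(2p)/n}$. From its residuals $\tilde u$, form $\hat\sigma^2=\|\tilde u\|_n^2$ and $\hat V^2=\max_jn^{-1}\sum_iX_{ij}^2\tilde u_i^2$.

*Step 2:* For integers $L\in[L_{\min},\lceil\log p\rceil]$, put

$$
\lambda(L)=(1+\epsilon)\hat V\sqrt{2L/n},\qquad D(L)=\hat\sigma^2pe^{-L}/n,
$$

and solve

$$
(\hat\beta,\hat L)\in\arg\min_{b,L}\Big\{\tfrac12\|\hat Y^*-Xb\|_n^2+\lambda(L)\|b\|_1+D(L)\Big\}. \tag{3}
$$

Thus $\hat\beta$ is the DIPW-Lasso at $\lambda(\hat L)$, and computing it takes $O(\log p)$ Lasso fits. The term $D(L)$ charges for the irrelevant covariates that a small penalty admits, in the spirit of false discovery rate thresholding (Abramovich et al. 2006).

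## 3 Theoretical Results

### 3.1 Key Inequality for the Lasso

Let $\hat u=\hat Y^*-X\beta$. The first-order conditions give the standard inequality

$$
\|X(\hat\beta_\lambda-\beta)\|_n^2\le\langle\hat u,X(\hat\beta_\lambda-\beta)\rangle_n+\lambda(\|\beta\|_1-\|\hat\beta_\lambda\|_1). \tag{4}
$$

Hölder's inequality would now require $\lambda\ge\|X'\hat u/n\|_\infty$, which is too large. We use the next result instead. Define

$$
H(L)=p\log\frac{1+e^{-L}}{1-e^{-L}},
$$

and note that $H(L)\le3pe^{-L}$ for $L\ge1$.

**Proposition 3.1.** *Let $(X_i,\zeta_i)$ be i.i.d. with $E[\zeta_i\mid X_i]=0$ and $E[\zeta_i^2]<\infty$. Put $w_i=(\zeta_i^2+2E[\zeta_i^2\mid X_i])/3$. Fix $\beta\in\mathbb R^p$ and $L,\theta,\bar V,t>0$. Outside an event of probability at most $e^{-t}$, the condition $\max_jn^{-1}\sum_iw_iX_{ij}^2\le\bar V^2$ implies that, for all $b\in\mathbb R^p$,*

$$
\langle\zeta,X(b-\beta)\rangle_n\le\bar V\sqrt{\frac{2L}n}\,\|b\|_1+\frac{\theta}{2n}\sum_iw_i\{X_i'(b-\beta)\}^2+\frac{H(L)+t}{\theta n}.
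$$

The level $L$ may be far below $\log p$. Moreover, the first term involves $\|b\|_1$ rather than $\|b-\beta\|_1$, which saves a factor of two.

### 3.2 Prediction Error Bound

The first theorem holds for every learner and every $\hat\gamma$. It therefore also covers Algorithm 1 of Guan et al. (2025), which estimates $\gamma$ and $\beta$ jointly. The pair $(B,\gamma)$ is only a reference point for the analysis.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Fix $L,t>0$, $M\ge0$ and $\eta,\delta\in(0,1)$, and put*

$$
\lambda_0=\Big(V+CM\sqrt{\frac{t+\log p}{n}}\Big)\sqrt{\frac{2L}{n}},
$$

$$
\Delta=\frac C{\sqrt n}\Big\{r(M)\big(\sqrt{2\log2p}+\eta^{-1/2}\big)+\xi^{-1}\sqrt{6K(t+\log6Kp)}\;\|\hat Y^*-Y^*\|_n\Big\}.
$$

*With probability at least $1-\eta-3e^{-t}$, simultaneously for all $\lambda\ge\lambda_0+\Delta$,*

$$
(1-\delta)\|X(\hat\beta_\lambda-\beta)\|_n^2\le(\lambda+\Delta)\|\beta\|_1+\frac{M^2\{H(L)+t\}}{\delta n}.
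$$

For the data-driven estimator (3), we add two assumptions.

**Assumption 3.1.** $\|\beta\|_1\le R$, where $R=R_n$ satisfies $R\sqrt n\to\infty$ and $(1+R^2)\log p=o(n)$. Moreover, $p\to\infty$, $E[Y_i^{*2}]=O(1)$, and $V$ is bounded away from zero.

**Assumption 3.2.** $L_{\min}\to\infty$, and there is $M=M_n\ge1$ with $\log M=o(L_{\min})$, $M^2\le R\sqrt n$, $M^2\log p=o(n)$ and

$$
\big(r(M)+\|\hat Y^*-Y^*\|_n\big)^2\log p=o_p(L_{\min}).
$$

The following is our main upper bound.

**Theorem 3.3.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2, the estimator (3) satisfies*

$$
\|X(\hat\beta-\beta)\|_n^2\le\{1+\epsilon+o_p(1)\}\,VR\sqrt{\frac{2\max(L_n,L_{\min})}{n}},\qquad L_n=\log\frac p{R\sqrt n}.
$$

Assumption 3.2 follows from the conditions of Guan et al. (2025), with no rate required of $\hat B_k$.

**Proposition 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma$ be the projection coefficient of $Y_iW_i$ on $Z_i$. Suppose that*

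1. *$E\int(\hat B_k-B)^2dF\to0$ for each $k$, where $F$ is the law of $X_i$;*
2. *$\det E[Z_iZ_i']$ is bounded away from zero;*
3. *$Y_i^2$ and $B(X_i)^2$ are uniformly integrable over $n$.*

*Then $\|\hat Y^*-Y^*\|_n=o_p(1)$. If Assumption 3.1 also holds, there is $c_n\to0$ such that Assumption 3.2 holds whenever $L_{\min}\ge c_n\log p$.*

The first two conditions are their Assumptions 3.3 and 3.4. The third is automatic if the laws of $Y_i$ and $B(X_i)$ do not change with $n$.

If $L_n\ge c\log p$, the choice $L_{\min}=\lfloor c\log p\rfloor$ gives (2). If $L_n\le o(\log p)$, the choice $L_{\min}=\lceil c_n\log p\rceil$ gives a bound of smaller order than (1). If $u_i$ is bounded and $\|\hat Y^*-Y^*\|_n^2=O_p(1/\log p)$, then any $L_{\min}\to\infty$ is allowed, and (2) is available whenever $L_n\to\infty$.

*Remark 3.1.* Theorem 3.2 contains (1). Take $M=0$, $\delta=1/2$, $L$ small and $t\to\infty$ slowly. Then use $\|\hat Y^*-Y^*\|_n=o_p(1)$ and $\sqrt{2\log2p}+\eta^{-1/2}\le\sqrt{8\log 2p}/\eta$.

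### 3.3 Minimax Optimality and the Gain from Denoising

Let $S$ be the first covariate. We fix its law on $[-C,C]$, a propensity score $\pi(S)$, a baseline $m(S)$ and variance functions $v_0(S),v_1(S)>0$, with $m^2$, $v_0$ and $v_1$ integrable. These choices are otherwise arbitrary, and $S$ may encode any fixed set of characteristics. Define

$$
\sigma^2(S)=\frac{v_1(S)}{\pi(S)}+\frac{v_0(S)}{1-\pi(S)},\qquad\sigma_*^2=E[\sigma^2(S)],\qquad\psi_n=CR\sqrt{\frac{2L_n}{n}} .
$$

We consider the regime

$$
L_n\to\infty,\qquad R\sqrt{n/L_n}\to\infty,\qquad\psi_n\to0. \tag{5}
$$

For fixed $R$, this says that $p/\sqrt n\to\infty$ and $\log p=o(n)$.

Let $\mathcal P_n$ consist of all laws of Section 2.1 with these fixed features and $\|\beta\|_1\le R$ such that, for $d=0,1$,

$$
Y_i(d)=\mu_d(X_i)+\sqrt{v_d(S_i)}\,\varepsilon_i,\qquad E[\{\mu_d(X_i)-m(S_i)\}^2]\le\psi_n^{1/2}.
$$

Here $\varepsilon_i\sim N(0,1)$ is independent of $(X_i,T_i)$. These are experiments with small treatment effects, the setting for which denoising was proposed. A lower bound for this class also holds for every larger class.

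**Theorem 3.5.** *Suppose that (5) holds, and let $\epsilon\in(0,1)$.*

*(i) With the infimum taken over all estimators $\hat\tau$ of the vector $X\beta$, including those that know $m$, $v_0$, $v_1$ and $R$,*

$$
\inf_{\hat\tau}\sup_{P\in\mathcal P_n}P\big(\|\hat\tau-X\beta\|_n^2\ge(1-\epsilon)\sigma_*\psi_n\big)\to1 .
$$

*(ii) Suppose instead that $T_i$ may be any function of all the covariates, the earlier treatments and outcomes, and an independent random seed. The same limit holds, uniformly over such assignment rules, with $\sigma_*^2$ replaced by $E[(\sqrt{v_0(S)}+\sqrt{v_1(S)})^2]$.*

The next theorem shows that the bound is attained with denoising and missed without it. Over $\mathcal P_n$, the limiting variance of the IPW error is

$$
\sigma_e^2=\sigma_*^2+E\Big[\frac{m(S)^2}{\pi(S)(1-\pi(S))}\Big].
$$

**Theorem 3.6.** *Suppose that (5) holds, that $L_n\ge c\log p$ for some $c\in(0,1)$, and that $m(S)$ is not almost surely constant.*

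*(i) Let $L_{\min}=\lfloor c\log p\rfloor$, and suppose that $E\int(\hat B_k-m)^2dF\to0$ uniformly over $\mathcal P_n$. Then the estimator (3) satisfies*

$$
\inf_{P\in\mathcal P_n}P\big(\|X(\hat\beta-\beta)\|_n^2\le(1+2\epsilon)\sigma_*\psi_n\big)\to1 .
$$

*(ii) The IPW-Lasso with $\lambda=(1+\epsilon)C\sigma_e\sqrt{2L_n/n}$ satisfies the same bound with $\sigma_e$ in place of $\sigma_*$. Conversely, for every deterministic sequence $\lambda>0$,*

$$
\sup_{P\in\mathcal P_n}P\big(\|X(\tilde\beta_\lambda-\beta)\|_n^2\ge(1-\epsilon)\sigma_e\psi_n\big)\to1 .
$$

Hence $\sigma_*\psi_n$ is the exact minimax error, and denoising multiplies the best worst-case error of the Lasso by exactly $\sigma_*/\sigma_e$. The constant in Theorem 3.5(ii) equals $\sigma_*$ at the Neyman allocation $\pi=\sqrt{v_1}/(\sqrt{v_0}+\sqrt{v_1})$. When this allocation satisfies overlap, combining it with the DIPW-Lasso is asymptotically minimax among all such assignment rules and all estimators.

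*Remark 3.2.* The constant is the same out of sample. Let $\Sigma=E[X_iX_i']$. Theorem 1 of Srebro et al. (2010), applied to squared loss, gives

$$
(h'\Sigma h)^{1/2}\le\|Xh\|_n+O_p\big(R\sqrt{\log^3n\,\log p/n}\big)
$$

uniformly over $\|h\|_1=O(R)$. The proof of Theorem 3.3 gives $\|\hat\beta\|_1=O_p(R)$ when $L_{\min}\asymp\log p$. Thus Theorem 3.6(i) holds for the $L_2(F)$ error if $\psi_n\log^3n\to0$. The proof of Theorem 3.5 applies unchanged with the $L_2(F)$ inner product.

## 4 Conclusion

With the penalty rule (3), the DIPW-Lasso attains the minimax prediction error over $\ell_1$-balls, including its constant. The constant depends on the noise only through the average variance of the optimally denoised outcome. Within the class studied here, denoising therefore achieves all the worst-case improvement that is available. The exact minimax error for a given covariate distribution, where variance weighting can help, remains open.

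## A Appendix

### A.1 Proof of Proposition 3.1

The function $\log(1+y+y^2/3)-y+y^2/6$ vanishes at zero and has derivative $y^3/\{9(1+y+y^2/3)\}$. This gives Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$ for all real $y$. Let $f_1,\dots,f_n$ be functions of $X$. Taking $y=f_i\zeta_i$ and using conditional independence, we obtain

$$
E\Big[\exp\Big(\sum_if_i\zeta_i-\frac12\sum_if_i^2w_i\Big)\,\Big|\,X\Big]\le1. \tag{6}
$$

Let $a=\sqrt{2L/n}/(\theta\bar V)$. We have $\sum_{k\in\mathbb Z^p}e^{-L\|k\|_1}=e^{H(L)}$. By (6), Markov's inequality and a union bound, with probability at least $1-e^{-t}$, every $k\in\mathbb Z^p$ satisfies

$$
\theta\sum_i\zeta_iX_i'(ak-\beta)\le\frac{\theta^2}2\sum_iw_i\{X_i'(ak-\beta)\}^2+L\|k\|_1+H(L)+t. \tag{7}
$$

Fix a sample in this event and any $b\in\mathbb R^p$. Round each $b_j/a$ independently to an adjacent integer $k_j$, so that $E_k[k_j]=b_j/a$. The two possible values never have opposite signs, so $E_k|k_j|=|b_j|/a$. If $f$ is the fractional part of $|b_j|/a$, then $\operatorname{Var}(k_j)=f(1-f)\le|b_j|/a$. Therefore

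$$
E_k\sum_iw_i\{X_i'(ak-\beta)\}^2\le\sum_iw_i\{X_i'(b-\beta)\}^2+na\bar V^2\|b\|_1 .
$$

Average (7) over the rounding and divide by $\theta n$. The coefficient of $\|b\|_1$ is $\theta a\bar V^2/2+L/(\theta na)=\bar V\sqrt{2L/n}$. ∎

### A.2 Proof of Theorem 3.2

We need two lemmas. The first is a Nemirovski-type inequality; compare Massart and Rossignol (2013).

**Lemma 1.** *Let $\zeta_i$ be as in Proposition 3.1, with variance $\sigma_\zeta^2$, and let $|X_{ij}|\le C$. With probability at least $1-\eta$,*

$$
\|X'\zeta/n\|_\infty\le C\sigma_\zeta\big(\sqrt{2\log2p}+\eta^{-1/2}\big)/\sqrt n .
$$

*Proof.* Sum (6) over the $2p$ choices $f_i=\pm\theta X_{ij}$ and apply Jensen's inequality. This gives $\theta E\|X'\zeta\|_\infty\le\log2p+\theta^2nC^2\sigma_\zeta^2/2$. Optimizing over $\theta$ yields $E\|X'\zeta\|_\infty\le C\sigma_\zeta\sqrt{2n\log2p}$.

Deleting observation $i$ changes $\|X'\zeta\|_\infty$ by at most $C|\zeta_i|$. By the Efron–Stein inequality, its variance is at most $nC^2\sigma_\zeta^2$. Chebyshev's inequality completes the proof. ∎

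**Lemma 2.** *With probability at least $1-e^{-t}$, simultaneously for all values of $\hat\gamma$,*

$$
\|X'(\hat Y^*-Y^*)/n\|_\infty\le\frac C\xi\sqrt{\frac{6K(t+\log6Kp)}n}\;\|\hat Y^*-Y^*\|_n .
$$

*Proof.* For each $k$, take an orthonormal basis of the span of three vectors supported on $I_k$, with entries $1$, $B(X_i)$ and $\hat B_k(X_i)$. Together these bases form an orthonormal system of at most $3K$ vectors $q_l$.

Condition on the folds, on $\hat B_k$ and on the covariates in $I_k$. The basis for fold $k$ is then fixed, and the $W_i$, $i\in I_k$, are independent, centered and bounded by $1/\xi$. Hoeffding's inequality and a union bound give, with probability at least $1-e^{-t}$,

$$
\max_{j,l}\Big|\sum_iX_{ij}W_iq_{li}\Big|\le y:=\frac C\xi\sqrt{2(t+\log6Kp)} .
$$

Now $\hat Y_i^*-Y_i^*=W_ic_i$ for a vector $c$ in the span of the $q_l$. By the Cauchy–Schwarz inequality, $\|X'(\hat Y^*-Y^*)\|_\infty\le y\sqrt{3K}\|c\|_2$. Finally, $\|c\|_2\le\|\hat Y^*-Y^*\|_2$ because $|W_i|\ge1$. ∎

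*Proof of the theorem.* Let

$$
\bar u_i=u_i1\{|u_i|\le M\}-E[u_i1\{|u_i|\le M\}\mid X_i].
$$

The variable $u_i-\bar u_i$ is conditionally centered and has variance at most $r(M)^2$. Since $\hat u-u=\hat Y^*-Y^*$, the two lemmas give

$$
\|X'(\hat u-\bar u)/n\|_\infty\le\Delta \tag{8}
$$

with probability at least $1-\eta-e^{-t}$.

Suppose that $M>0$, and form $w_i$ from $\zeta_i=\bar u_i$. We have $|\bar u_i|\le2M$ and $E[\bar u_i^2\mid X_i]\le\min(M^2,E[u_i^2\mid X_i])$. Hence $0\le w_i\le2M^2$ and $E[w_iX_{ij}^2]\le V^2$. Put $y=t+\log p$. By Bernstein's inequality, with probability at least $1-e^{-t}$,

$$
\max_j\frac1n\sum_iw_iX_{ij}^2\le V^2+2VCM\sqrt{\frac yn}+\frac{2C^2M^2y}{3n}\le\Big(V+CM\sqrt{\frac yn}\Big)^2. \tag{9}
$$

Apply Proposition 3.1 with $\theta=\delta/M^2$ and combine it with (8). With the stated probability, for all $b$,

$$
\langle\hat u,X(b-\beta)\rangle_n\le(\lambda_0+\Delta)\|b\|_1+\Delta\|\beta\|_1+\delta\|X(b-\beta)\|_n^2+\frac{M^2\{H(L)+t\}}{\delta n}.
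$$

If $M=0$, then $\bar u=0$ and this inequality follows from (8) alone. Substituting it into (4) proves the theorem. ∎

### A.3 Proof of Theorem 3.3

*Step 1: the pilot fit.* Assumption 3.1 keeps $\sigma_u$ and $V$ bounded away from zero and infinity. Split $u_i^2$ according to whether $|u_i|\le M$. Apply Bernstein's inequality to the bounded part and Markov's inequality to the rest. Since $M^2\log p=o(n)$ and $r(M)\to0$,

$$
\|u\|_n^2=\sigma_u^2+o_p(1),\qquad\max_j\frac1n\sum_iX_{ij}^2u_i^2=V^2+o_p(1).
$$

Lemma 1 gives $|\langle u,X\beta\rangle_n|=O_p(R\sqrt{\log p/n})=o_p(1)$. Together with $\|\hat Y^*-Y^*\|_n=o_p(1)$, this yields $\sigma_u-o_p(1)\le\|\hat Y^*\|_n=O_p(1)$.

Use Theorem 3.2 with truncation level $0$, $L=1$, $\delta=1/2$, $\eta=(\log p)^{-1/2}$ and $t=\log p$. Its threshold for the penalty is $(1+o_p(1))C\sigma_u\sqrt{2\log (2p)/n}$. This is below $\lambda_{\rm pil}$ with probability tending to one, and the pilot's squared error is then at most $4\lambda_{\rm pil}R=o_p(1)$. Thus $\|\tilde u-u\|_n=o_p(1)$, so $\hat\sigma/\sigma_u\to_p1$ and $\hat V/V\to_p1$.

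*Step 2: a bound at all relevant levels.* Fix $\delta\in(0,1/2)$. Put $L^*=\max(L_{\min},\lceil L_n\rceil)$ and $\lambda^*=\lambda(L^*)$. The level $L^*$ lies in the grid because $R\sqrt n\ge1$. Since $pe^{-L^*}\le R\sqrt n$,

$$
D(L^*)\le\hat\sigma^2R/\sqrt n=o_p(\lambda^*R). \tag{10}
$$

For each integer $L\in[L_{\min},L^*]$, apply Proposition 3.1 to $\bar u$ at level $(1+\epsilon/4)L$, with

$$
\theta=\delta/M^2,\qquad\bar V^2=(1+\epsilon/4)V^2,\qquad t=L_{\min}^{1/4}+L^*-L .
$$

The failure probabilities sum to $o(1)$. By (9), the variance condition holds with probability tending to one. For large $n$, the remainder terms satisfy

$$
M^2H((1+\epsilon/4)L)\le3M^2e^{-\epsilon L_{\min}/4}pe^{-L}\le pe^{-L},
$$

$$
M^2(L^*-L)\le R\sqrt n\,e^{L_n-L}=pe^{-L},\qquad M^2L_{\min}^{1/4}/n=o_p(\lambda^*R).
$$

For the second bound, note that $L<L^*$ forces $L^*=\lceil L_n\rceil$, so $L^*-L\le1+L_n-L\le e^{L_n-L}$.

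By (8) and Assumption 3.2, $\|X'(\hat u-\bar u)/n\|_\infty=o_p(\sqrt{L_{\min}/n})$. Also $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$. Hence there is a constant $A$, depending on $\delta$ but not on $n$, such that with probability tending to one,

$$
\langle\hat u,X(b-\beta)\rangle_n\le\Big(1-\frac\epsilon4\Big)\lambda(L)\|b\|_1+\delta\|X(b-\beta)\|_n^2+AD(L)+\delta\lambda^*R \tag{11}
$$

for all $b$ and all integers $L\in[L_{\min},L^*]$.

*Step 3: the selected level.* Write $h=\hat\beta-\beta$ and $\hat R=\|\hat\beta\|_1$.

Suppose first that $\hat L<L^*$. Comparing $(\hat\beta,\hat L)$ with $(\hat\beta,\hat L+1)$ in (3) gives

$$
(1-e^{-1})D(\hat L)\le\{\lambda(\hat L+1)-\lambda(\hat L)\}\hat R\le\frac{\lambda(\hat L)\hat R}{2\hat L}.
$$

Since $\hat L\ge L_{\min}\to\infty$, we have $AD(\hat L)\le(\epsilon/8)\lambda(\hat L)\hat R$ for large $n$. Then (4) and (11) at $\hat L$ give

$$
(1-\delta)\|Xh\|_n^2+\frac\epsilon8\lambda(\hat L)\hat R\le(1+\delta)\lambda^*R .
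$$

Suppose next that $\hat L\ge L^*$. Compare $(\hat\beta,\hat L)$ with $(\hat\beta-\delta h,L^*)$ in (3). We have $\lambda(\hat L)\ge\lambda^*$ and $\|\hat\beta-\delta h\|_1\le(1-\delta)\hat R+\delta R$. Expanding the squares and dividing by $\delta$ gives

$$
(1-\delta/2)\|Xh\|_n^2\le\langle\hat u,Xh\rangle_n+\lambda^*(R-\hat R)+D(L^*)/\delta .
$$

By (10) and (11) at $L^*$,

$$
(1-3\delta/2)\|Xh\|_n^2+\frac\epsilon4\lambda^*\hat R\le\{1+\delta+o_p(1)\}\lambda^*R .
$$

As $\delta$ is arbitrary, the two cases give $\|Xh\|_n^2\le(1+o_p(1))\lambda^*R$, which is the claim. They also give $\hat R=O_p(R\sqrt{L^*/L_{\min}})$. ∎

### A.4 Proof of Proposition 3.4

The matrix $E[Z_iZ_i']$ and its inverse are bounded. Hence $\gamma$ is bounded, and $Y_i^{*2}$ and $\|Z_i\|_2^2$ are uniformly integrable. The weak law for uniformly integrable arrays gives $Z'Z/n-E[Z_iZ_i']=o_p(1)$ and $Z'Y^*/n=o_p(1)$.

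By Markov's inequality, $n^{-1}\sum_i\|\hat Z_i-Z_i\|_2^2=o_p(1)$. By the Cauchy–Schwarz inequality, both limits therefore hold with $\hat Z$ in place of $Z$. So $\|P_{\hat Z}Y^*\|_n=o_p(1)$, where $P_{\hat Z}$ is the projection onto the columns of $\hat Z$. The first claim follows from

$$
\hat Y^*-Y^*=(I-P_{\hat Z})(Z-\hat Z)\gamma-P_{\hat Z}Y^*,
$$

the decomposition used by Guan et al. (2025).

Since $u_i=Y_i^*-E[Y_i^*\mid X_i]$, the variables $u_i^2$ are also uniformly integrable. Let $M\to\infty$ so slowly that $\log M\le\sqrt{\log p}$, $M^2\le R\sqrt n$ and $M^2\log p=o(n)$. Then $(r(M)+\|\hat Y^*-Y^*\|_n)^2=o_p(1)$. This quantity is therefore $o_p(c_n)$ for some $c_n\to0$, and we may take $c_n\ge(\log p)^{-1/4}$. Assumption 3.2 follows. ∎

### A.5 Proof of Theorem 3.5

It suffices to prove the result with $2\epsilon$ in place of $\epsilon$. We begin with part (i).

*Step 1: variance strata.* Approximate $\sigma^2(\cdot)$ from below by a simple function with rational values. This gives disjoint sets $A_1,\dots,A_G$ with $a_k=P(S\in A_k)>0$, positive integers $g_k$ and a number $\nu>0$ such that

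$$
\sigma^2(\cdot)\ge\nu g_k\ \text{ on }A_k,\qquad\bar\nu:=\nu\sum_ka_kg_k\ge(1-\epsilon)\sigma_*^2 .
$$

These objects do not depend on $n$. Let $N$ be the smallest positive multiple of $g_1\cdots g_G$ for which

$$
\kappa:=\frac{CR}N\le\nu\sqrt{\frac{2(1-\epsilon)L_n}{n\bar\nu}} . \tag{12}
$$

By (5), $N\asymp R\sqrt{n/L_n}\to\infty$, and the ratio of the two sides of (12) tends to one. Put $q_k=\lfloor\exp(L_n\nu a_kg_k/\bar\nu)\rfloor$. Then $q_k\to\infty$ and $\prod_kq_k\le e^{L_n}$.

*Step 2: the design and the prior.* Give each unit independent uniform signs $\chi_{k,l,j}$, for $k\le G$, $l\le N/g_k$ and $j\le q_k$, independent of $S$. For each index $(b,j_1,\dots,j_G)$ with $b\le N$ and $j_k\le q_k$, include the covariate

$$
C\sum_k1\{S\in A_k\}\,\chi_{k,\lceil b/g_k\rceil,j_k}.
$$

There are at most $Ne^{L_n}=O(p/\sqrt{L_n})$ such covariates. Keep $S$ as the first covariate and set all remaining ones to zero.

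Draw labels $\vartheta_{kl}$ independently and uniformly from $\{1,\dots,q_k\}$. Let $\beta_\vartheta$ equal $R/N$ at the $N$ indices

$$
(b,\vartheta_{1,\lceil b/g_1\rceil},\dots,\vartheta_{G,\lceil b/g_G\rceil}),\qquad b\le N,
$$

and zero elsewhere. Then $\|\beta_\vartheta\|_1=R$, and the CATE is

$$
\tau_\vartheta=\kappa\sum_k1\{S\in A_k\}\,g_k\sum_{l\le N/g_k}\chi_{k,l,\vartheta_{kl}} .
$$

Thus every stratum uses the whole $\ell_1$ budget, with its own sparsity and amplitude. The second moment of $\tau_\vartheta$ is

$$
\rho:=\kappa^2N\sum_ka_kg_k=(1+o(1))\sqrt{(1-\epsilon)\bar\nu}\;\psi_n\ge(1-\epsilon-o(1))\sigma_*\psi_n . \tag{13}
$$

More generally, $E[\tau_\vartheta\tau_{\vartheta'}]=\rho\,Q(\vartheta,\vartheta')$, where $Q$ is a weighted average of the indicators $1\{\vartheta_{kl}=\vartheta'_{kl}\}$, with weights proportional to $a_kg_k^2$.

Set $\mu_d=m+c_d\tau_\vartheta$, where $c_1=v_1/(\pi\sigma^2)$ and $c_0=c_1-1$ are functions of $S$. We have $|c_d|\le1$ and $\rho=O(\psi_n)$, so these laws belong to $\mathcal P_n$ for large $n$. The weights $J_i=c_{T_i}^2(S_i)/v_{T_i}(S_i)$ satisfy

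$$
E[J_i\mid S_i]=\frac{v_1/\pi+v_0/(1-\pi)}{\sigma^4}=\frac1{\sigma^2(S_i)} .
$$

*Step 3: no label can be recovered.* Let $\mathcal E_k=\kappa^2g_k^2\sum_i1\{S_i\in A_k\}J_i$. By (12),

$$
E[\mathcal E_k]\le\frac{n\kappa^2g_ka_k}{\nu}\le\{2(1-\epsilon)+o(1)\}\log q_k .
$$

The summands $1\{S_i\in A_k\}J_i$ have a fixed integrable law. By the law of large numbers, $\mathcal E_k\le(2-\epsilon)\log q_k$ for all $k$ with probability tending to one.

Fix $(k,l)$. Condition on the covariates, the treatments and all other labels. Let $P_j$ be the law of the outcomes when $\vartheta_{kl}=j$, and let $P_0$ be their law when the $(k,l)$ term is deleted from $\tau_\vartheta$. Under $P_j$, the statistic $\log(dP_j/dP_0)$ has law $N(\mathcal E_k/2,\mathcal E_k)$.

Put $y=(1-\epsilon/4)\log q_k$, and split according to whether this statistic exceeds $y$. On the event above, any possibly randomized guess $\hat\jmath$ satisfies

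$$
\frac1{q_k}\sum_jP_j(\hat\jmath=j)\le\frac{e^y}{q_k}\sum_jP_0(\hat\jmath=j)+P\{N(\mathcal E_k/2,\mathcal E_k)>y\}\le q_k^{-\epsilon/4}+\frac{32}{\epsilon^2\log q_k}.
$$

Let $\vartheta'$ be an independent draw from the posterior given the data $\mathcal D$. Each $\vartheta'_{kl}$ is a randomized guess. The bound is uniform in $l$, so

$$
E[Q(\vartheta,\vartheta')]\to0. \tag{14}
$$

*Step 4: from labels to prediction error.* Each $\tau_\vartheta/\sqrt\rho$ is sub-Gaussian with bounded norm, so products of two such variables are uniformly sub-exponential. There are at most $e^{2NL_n}=e^{o(n)}$ pairs of label arrays. Bernstein's inequality and a union bound give $t_n\to0$ such that the event

$$
\Omega_n=\Big\{\max_{\vartheta,\vartheta'}\big|\langle\tau_\vartheta,\tau_{\vartheta'}\rangle_n-\rho\,Q(\vartheta,\vartheta')\big|\le\rho t_n\Big\}
$$

has probability tending to one. This event depends only on the covariates.

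Write an arbitrary estimator $\hat\tau$ as a multiple of a data-dependent vector $f$ with $\|f\|_n=1$. The operator norm of the posterior second-moment matrix is at most its Frobenius norm. Hence, on $\Omega_n$,

$$
E[\langle f,\tau_\vartheta\rangle_n^2\mid\mathcal D]\le E[\langle\tau_\vartheta,\tau_{\vartheta'}\rangle_n^2\mid\mathcal D]^{1/2}\le\rho\,E[(Q+t_n)^2\mid\mathcal D]^{1/2}.
$$

By (14) and $0\le Q\le1$, we get $\langle f,\tau_\vartheta\rangle_n^2=o_p(\rho)$, uniformly over estimators. Therefore

$$
\|\hat\tau-\tau_\vartheta\|_n^2\ge\|\tau_\vartheta\|_n^2-\langle f,\tau_\vartheta\rangle_n^2=(1-o_p(1))\rho .
$$

The supremum over $\mathcal P_n$ is at least the average over the prior, so (13) proves part (i).

*Step 5: adaptive assignment.* For part (ii), repeat the construction with $\sigma=\sqrt{v_0}+\sqrt{v_1}$, $c_1=\sqrt{v_1}/\sigma$ and $c_0=-\sqrt{v_0}/\sigma$. Now $J_i=1/\sigma^2(S_i)$ whichever arm is assigned.

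In Step 3, condition on the random seed instead of the treatments. Under $P_j$, the log likelihood ratio is $\sum_i(f_i\varepsilon_i+f_i^2/2)$, where $f_i^2=\kappa^2g_k^21\{S_i\in A_k\}J_i$. The magnitudes $|f_i|$ are fixed by the covariates, and the sign of $f_i$ is determined before $Y_i$ is observed. The log likelihood ratio is therefore again $N(\mathcal E_k/2,\mathcal E_k)$. The rest of the proof is unchanged. ∎

### A.6 Proof of Theorem 3.6

*Upper bounds.* Take any sequence of laws $P_n\in\mathcal P_n$. Along it, $Y_i-m(S_i)-\sqrt{v_{T_i}(S_i)}\varepsilon_i$ and $\tau(X_i)$ tend to zero in $L_2$. Since $m(S)$ is not constant, the conditions of Proposition 3.4 hold with $B=m$. Moreover, $\gamma\to(0,1)'$, $\sigma_u\to\sigma_*$ and $\liminf V^2\ge E[S^2\sigma^2(S)]>0$. The growth conditions in Assumption 3.1 follow from (5) and $\log p\le L_n/c$. Theorem 3.3 and $V\le C\sigma_u$ now give part (i).

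For the IPW-Lasso, use Theorem 3.2 with $\gamma=\hat\gamma=0$ and $L=L_n$. Let $M$, $t$, $1/\eta$ and $1/\delta$ diverge slowly enough. Then $\Delta=o(\sqrt{L_n/n})$ and $\lambda_0\le(1+o(1))C\sigma_e\sqrt{2L_n/n}$. Since $H(L_n)\le3R\sqrt n$, the additive term is $o(\psi_n)$. This gives the upper bound in part (ii).

*Lower bound.* We may assume that $\epsilon<1/2$. Put

$$
\lambda^\circ=C\sigma_e\sqrt{2L_n/n},\qquad s=\lfloor C^2R/\lambda^\circ\rfloor .
$$

By (5), $s\to\infty$, $sL_n=o(n)$, $s=o(p)$ and $s(\lambda^\circ/C)^2\sim\sigma_e\psi_n$. Passing to subsequences, we need only treat two cases. In both, write $z_j=\langle X^j,e\rangle_n$.

*Case 1: $\lambda\ge(1-2\epsilon)\lambda^\circ$.* Let $s$ covariates, indexed by $J$, be independent uniform signs times $C$, independent of $S$. Let the other covariates, apart from $S$, be zero, and drop them from the notation. Take $\beta_j=\lambda^\circ/C^2$ for $j\in J$, $\beta_1=0$, $\mu_0=m$ and $\mu_1=m+\tau$. This law is in $\mathcal P_n$ for large $n$.

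The population Gram matrix is $\Sigma=\operatorname{diag}(E[S^2],C^2I_s)$. The rows are sub-Gaussian, so $\Gamma=X'X/n-\Sigma$ has operator norm $O_p(\sqrt{s/n})=o_p(1)$ (Vershynin 2012, Theorem 5.39 and Remark 5.40).

Let $h=\tilde\beta_\lambda-\beta$. For $j\in J$, the first-order conditions say that $C^2\tilde\beta_{\lambda,j}$ is obtained by soft thresholding $\lambda^\circ+z_j-(\Gamma h)_j$ at $\lambda$. Soft thresholding is 1-Lipschitz and $\|z_J\|_2=O_p(\sqrt{s/n})$, so

$$
C^2\|h_J\|_2\ge\sqrt s\min(\lambda,\lambda^\circ)-O_p(\sqrt{s/n})-o_p(1)\|h\|_2 .
$$

Since $\|Xh\|_n^2=(1+o_p(1))h'\Sigma h$ and $E[S^2]>0$, we obtain $\|Xh\|_n^2\ge\{(1-2\epsilon)^2-o_p(1)\}\sigma_e\psi_n$.

*Case 2: $\lambda<(1-2\epsilon)\lambda^\circ$.* Take $\beta=0$ and $\mu_0=\mu_1=m$. Let all $p-1$ covariates other than $S$ be independent uniform signs times $C$, independent of $S$. Given $e$, the $z_j$, $j\ge2$, are i.i.d.

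We use Kolmogorov's lower exponential inequality (Ledoux and Talagrand 1991, Lemma 8.1). It states that a sum of independent centered variables bounded by $M$, with total variance $b^2$, exceeds $y$ with probability at least $\exp\{-(1+o(1))y^2/(2b^2)\}$, provided that $y/b\to\infty$ and $yM/b^2\to0$.

Choose a fixed $M$ so large that $b^2=\sum_ie_i^21\{|e_i|\le M\}$ lies between $(1-\epsilon)n\sigma_e^2$ and $2n\sigma_e^2$ with probability tending to one. Apply the inequality to the terms of $nz_j/C$ with $|e_i|\le M$, taking $y=(1-\epsilon)\sigma_e\sqrt{2nL_n}$. The remaining terms form an independent symmetric sum. Hence, for large $n$,

$$
P\big(z_j\ge(1-\epsilon)\lambda^\circ\mid e\big)\ge e^{-L_n}/2 .
$$

The number of such indices is conditionally binomial, with mean at least $R\sqrt n/4$. This mean is of larger order than $s$. So, with probability tending to one, there is a set $J$ of $k=\lceil2s/\epsilon^2\rceil$ such indices. For each $j\in J$, the first-order conditions give

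$$
\langle X^j,X\tilde\beta_\lambda\rangle_n\ge z_j-\lambda\ge\epsilon\lambda^\circ .
$$

Since $k\log(ep/k)=o(n)$, Bernstein's inequality and a union bound show that $\|\sum_{j\in J}X^j\|_n^2\le2C^2k$ for all $k$-subsets of these columns, with probability tending to one. Summing over $J$ and applying the Cauchy–Schwarz inequality gives

$$
\|X\tilde\beta_\lambda\|_n^2\ge\frac{k\epsilon^2(\lambda^\circ)^2}{2C^2}\ge s(\lambda^\circ/C)^2=(1-o(1))\sigma_e\psi_n .
$$

Since $\epsilon$ is arbitrary, the two cases complete the proof. ∎
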